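# Clarke Generalized Jacobian of the Projection onto Symmetric Cones: Parametrization and Semidefinite Representability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen in two ways the formula of Kong, Tunçel and Xiu for the generalized Jacobians of the projection onto a symmetric cone. First, we parametrize the B-subdifferential by a homeomorphism whose inverse is linear. Second, we determine when the convex hull in their formula can be replaced by linear matrix inequalities. Let $\kappa(x)$ be the largest number of zero eigenvalues of $x$ in one simple component of the Jordan algebra. The Clarke generalized Jacobian at $x$ is a spectrahedron if and only if $\kappa(x)\le1$. It is a projection of a spectrahedron if and only if $\kappa(x)\le2$, and in that case we describe it explicitly. In particular, it has no semidefinite representation at the origin for the cone of real positive semidefinite $3\times3$ matrices.

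**Keywords:** Clarke generalized Jacobian, B-subdifferential, Symmetric cones, Maximum entropy, Spectrahedral shadow.

**MSC2020 Subject Classification:** Primary: 49J52, 90C22; Secondary: 14P10, 17C20.

## 1 Introduction

Our subject is the structure of the generalized Jacobians of the metric projection $\Pi_K$ onto a symmetric cone $K$. For a locally Lipschitz map $F$ between Euclidean spaces, the *B-subdifferential* $\partial_BF(x)$ consists of all limits of derivatives $\nabla F(z)$ at points of differentiability $z\to x$. Its convex hull $\partial F(x)$ is the *Clarke generalized Jacobian*. A *spectrahedron* is the solution set of a linear matrix inequality. An affine image of a spectrahedron is called a *spectrahedral shadow*, and is said to have a *semidefinite representation*.

For the nonnegative orthant, $\partial\Pi_K(x)$ is a cube. Hayashi, Yamashita and Fukushima [14] computed it for second-order cones, and Malick and Sendov [17] for real positive semidefinite cones. For the latter cones, Pang, Sun and Sun [19] reduced the computation to the origin of a smaller cone. Ding, Sun, Sun and Toh [8] obtained a similar reduction for spectral operators under a strict differentiability assumption. Kong, Tunçel and Xiu [16, Theorem 3.1] treated all symmetric cones. They wrote $\partial_B\Pi_K(x)$ as a union, over all Jordan frames of $x$, of families of operators subject to a rank-one condition, and $\partial\Pi_K(x)$ as the convex hull of this union.

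That formula leaves two questions. The union has repetitions, and it does not say which frame represents a given operator. The convex hull comes with no inequalities that describe it. The second question belongs to convex algebraic geometry. Scheiderer [22] found the first convex semialgebraic sets without semidefinite representations, and Fawzi [10] simplified his method and applied it to separable states. Bodirsky, Kummer and Thom [5] showed that copositive cones of order at least five have no such representation, and Nishijima [18] extended this to copositivity over symmetric cones of rank at least five. To our knowledge, representability has not been decided for $\partial\Pi_K(x)$.

We address both questions for every symmetric cone and every point. Theorem 3.1 removes the union over frames: an explicit linear map carries $\partial_B\Pi_K(x)$ homeomorphically onto a set specified by linear conditions on ordered eigenvalues. Theorem 3.5 gives the following classification, where $\kappa(x)$ is the largest number of zero eigenvalues of $x$ in one simple component.

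| $\kappa(x)$ | $\partial\Pi_K(x)$ |
|---|---|
| $0$ or $1$ | a cube (possibly a point) |
| $2$ | an explicit spectrahedral shadow, but not a spectrahedron |
| at least $3$ | not a spectrahedral shadow |

The delicate case is that of real $3\times3$ matrices. For larger real matrices, the Jacobian at the origin has a face to which Scheiderer's theorem on quartic forms applies. In order three that face is a spectrahedron, and we find the obstruction on an orbit of rank-two projectors instead.

Section 2 collects the tools, and Section 3 proves the two main theorems. Section 4 extends them to $x_-$, $|x|$ and other piecewise smooth Löwner operators. Section 5 applies them to the KKT mapping of a nonlinear symmetric cone program, and shows that membership in $\partial\Pi_K(0)$ is NP-hard for semidefinite cones of variable order.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

The facts in this subsection are in [9, Chapters III–V]. Let $\mathcal J$ be a Euclidean Jordan algebra with identity $e$ and cone of squares $K$, and put $\mathcal L(x)y=x\circ y$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$; every associative inner product gives the same $\Pi_K$. The trace of an operator is written $\operatorname{Tr}$.

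Each $x$ has a spectral decomposition $x=\sum_i\lambda_ic_i$ in a Jordan frame $c=(c_1,\dots,c_r)$. The frames form a compact set. A frame gives the orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}J_{ij}$, with projectors $\mathcal P_{ij}$. Here $J_{ii}=\mathbb Rc_i$, and $h^2\in J_{ii}+J_{jj}$ for $h\in J_{ij}$. For an idempotent $b$, the subalgebra $\{h:b\circ h=h\}$ is denoted by $J(b,1)$.

The algebra $\mathcal J$ is a direct sum of simple ideals. An algebra is simple exactly when all $J_{ij}$ with $i\ne j$ are nonzero, and these spaces then have a common dimension $d$. (In rank one we put $d=1$.) The simple algebras are:

- $\mathbb R$, of rank one;
- the algebras $\mathbb R\times\mathbb R^{n-1}$, $n\ge3$, of the second-order cones, of rank two;
- the real symmetric matrices $\mathbb S^r$ and the complex and quaternionic Hermitian matrices of order $r\ge3$, and the octonionic Hermitian matrices of order $3$.

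For a simple algebra $A$, the group $\operatorname{Aut}(A)$ is a compact algebraic group of isometries and is transitive on frames. With $K_A$ the cone of squares of $A$, we write
$$\mathcal B(A):=\partial_B\Pi_{K_A}(0),\qquad\mathcal C(A):=\partial\Pi_{K_A}(0).$$
Both sets are invariant under conjugation by $\operatorname{Aut}(A)$.

### 2.2 Matrix representation and a decomposition of $\partial_B\Pi_K(x)$

For a frame $c$ and a symmetric $r\times r$ matrix $\theta$, set
$$M_c(\theta):=\sum_{i\le j}\theta_{ij}\mathcal P_{ij}.$$
In the notation of [16], this is $2\mathcal L^*\theta\mathcal L-\operatorname{diag}(\theta)^*\mathcal L$. If $\theta_{ij}$ depends only on the pair $(\lambda_i,\lambda_j)$, then $M_c(\theta)$ is the same for all frames $c$ with $x=\sum_i\lambda_ic_i$. Indeed, it is then a combination of the Peirce projectors of the spectral idempotents of $x$, and these idempotents are unique.

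The Löwner operator of $g:\mathbb R\to\mathbb R$ is $G(x)=\sum_ig(\lambda_i)c_i$. By [24, Theorem 3.2] (see [16, Theorem 2.6]), $G$ is (continuously) differentiable at $x$ exactly when $g$ is so at every $\lambda_i$. In that case $\nabla G(x)=M_c(\theta)$, where $\theta$ is the matrix of first divided differences of $g$. Define
$$V_x:=M_c(\theta(\lambda)),\qquad\theta_{ij}(\lambda):=\frac{(\lambda_i)_++(\lambda_j)_+}{|\lambda_i|+|\lambda_j|},\qquad\frac00:=0.\tag{2.1}$$
Then $\Pi_K$ is differentiable exactly at the invertible $x$, where $\nabla\Pi_K(x)=V_x$.

For $0\le t\le r$ and a $t\times(r-t)$ matrix $\Gamma$, put
$$\theta[\Gamma]:=\begin{pmatrix}E_{t\times t}&\Gamma\\\Gamma^T&0\end{pmatrix},$$
where $E_{t\times t}$ is the all-ones matrix. Let $\Theta_t^\circ$ consist of the matrices with entries $\Gamma_{ij}=a_i/(a_i+b_j)$, where $a_i,b_j>0$, and let $\Theta_t$ be its closure. For $t\in\{0,r\}$, the matrix $\Gamma$ is empty. By (2.1), homogeneity and compactness, a simple algebra $A$ of rank $r$ satisfies
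$$\mathcal B(A)=\{M_c(\theta[\Gamma]):c\text{ a frame of }A,\ 0\le t\le r,\ \Gamma\in\Theta_t\}.\tag{2.2}$$

Given $x\in\mathcal J$, put $b=\sum_{\lambda_i=0}c_i$, and let $A_1,\dots,A_k$ be the simple ideals of $J(b,1)$. We call them the *kernel algebras* of $x$. Each simple component of $\mathcal J$ in which $x$ is singular contributes one of them, whose rank is the number of zero eigenvalues of $x$ in that component. Thus
$$\kappa(x)=\max_i\operatorname{rank}A_i,$$
with $\kappa(x)=0$ for invertible $x$. Operators on subalgebras are extended by zero on the orthogonal complement.

The next lemma is a form of [16, Theorem 3.3]. Together with (2.2), it restates the main theorem of [16].

**Lemma 2.1** *For every $x\in\mathcal J$,*
$$\partial_B\Pi_K(x)=V_x+\bigoplus_{i=1}^k\mathcal B(A_i),\qquad\partial\Pi_K(x)=V_x+\bigoplus_{i=1}^k\mathcal C(A_i).$$

**Proof.** Let $K_0$ be the cone of squares of $J(b,1)$. The map $\Pi_{K_0}$ is positively homogeneous and acts separately on the $A_i$. Hence the closure of its set of derivatives is $\bigoplus_i\mathcal B(A_i)$.

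If $y$ is invertible in $J(b,1)$, then $x$ and $y$ have a common frame. By (2.1), $\nabla\Pi_K(x+\varepsilon y)\to V_x+\nabla\Pi_{K_0}(y)$ as $\varepsilon\downarrow0$. Since $\partial_B\Pi_K(x)$ is closed, this gives one inclusion.

Conversely, let $z^\nu=\sum_i\lambda_i^\nu c_i^\nu\to x$ be invertible, with $\nabla\Pi_K(z^\nu)\to V$. Along a subsequence, $c^\nu\to c$, $\lambda^\nu\to\lambda$ and $\theta(\lambda^\nu)\to\theta$. Then $x=\sum_i\lambda_ic_i$ and $V=M_c(\theta)$. Moreover, $\theta_{ij}=\theta_{ij}(\lambda)$ unless $\lambda_i=\lambda_j=0$. Therefore
$$V-V_x=\lim_\nu\nabla\Pi_{K_0}\Big(\sum_{\lambda_i=0}\lambda_i^\nu c_i\Big).$$
This proves the first identity. Taking convex hulls gives the second. □

### 2.3 Matrices with prescribed row and column sums

The *margins* of a matrix are its row sums and column sums. We use Gale's theorem [11] in its real form, which is a case of the max-flow min-cut theorem. It says that $(p,q)$ are the margins of a matrix in $[0,1]^{t\times(r-t)}$ if and only if
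$$\sum_ip_i=\sum_jq_j,\qquad\sum_{i\in I}p_i-\sum_{j\in J}q_j\le|I|\,(r-t-|J|)\quad\text{for all }I,J.\tag{2.3}$$

The *entropy* of a matrix $\Gamma$ with entries in $[0,1]$ is $\sum_{i,j}\eta(\Gamma_{ij})$, where
$$\eta(\xi)=-\xi\log\xi-(1-\xi)\log(1-\xi).$$
It is continuous and strictly concave. The following fact is familiar from exponential families [1] and maximum entropy matrices [2]. We include a proof because the boundary matters here.

**Lemma 2.2** *A matrix $\Gamma\in[0,1]^{t\times(r-t)}$ belongs to $\Theta_t$ if and only if it has maximum entropy among the matrices in this cube with the same margins.*

**Proof.** Let $P$ be the polytope of margins, and let $\Gamma(m)$ be the unique maximizer for $m\in P$. By Hoffman's error bound [15], the feasible set depends continuously on $m\in P$ in the Hausdorff metric. Hence $\Gamma(\cdot)$ is continuous on $P$.

The relative interior $\operatorname{ri}P$ is the image of the open cube. For $m\in\operatorname{ri}P$, the maximizer lies in the open cube, because $\eta'(0+)=+\infty$ and $\eta'(1-)=-\infty$. By the Lagrange conditions, a point $\Gamma$ of the open cube is a maximizer exactly when
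$$\eta'(\Gamma_{ij})=\log(1/\Gamma_{ij}-1)=\log b_j-\log a_i$$
for some positive $a_i,b_j$. Thus $\Gamma(\operatorname{ri}P)=\Theta_t^\circ$. Continuity and compactness give $\Gamma(P)=\Theta_t$. □

### 2.4 An obstruction to semidefinite representation

Consider the following variant of the Choi–Lam polynomial [6]:
$$\chi(\sigma,\tau):=\tau^4+\sigma^4\tau^2+\sigma^2-\sigma^2\tau^2.$$
It is not a sum of squares of polynomials. In such a sum, only monomials from half the Newton polygon could occur [21], namely $\tau^2,\sigma^2\tau,\sigma,\sigma\tau$. Among their pairwise products, only $(\sigma\tau)^2$ equals $\sigma^2\tau^2$. The coefficient of $\sigma^2\tau^2$ would therefore be nonnegative.

The next lemma adapts the method of Scheiderer [22] and Fawzi [10]; see also the factorization theorem of Gouveia, Parrilo and Thomas [12]. We need a version with unequal weights, for inequalities that hold only on an affine section.

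**Lemma 2.3** *Let $A$ be simple and let $\mathcal E$ be an affine space of operators on $A$. Let $W:\mathbb R^2\to\mathcal C(A)\cap\mathcal E$ be real analytic, with values in one orbit of $\operatorname{Aut}(A)$. Suppose that for all small $\varepsilon>0$ there are affine functions $\ell_\varepsilon$, nonnegative on $\mathcal C(A)\cap\mathcal E$, such that*
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-8}\ell_\varepsilon\big(W(\varepsilon\sigma,\varepsilon^2\tau)\big)=\chi(\sigma,\tau)\quad\text{for all }(\sigma,\tau)\in\mathbb R^2.\tag{2.4}$$
*Then $\mathcal C(A)$ is not a spectrahedral shadow.*

**Proof.** Suppose that $\mathcal C(A)=\pi(\mathcal S)$, where $\pi$ is affine and $\mathcal S$ is an affine section of a real positive semidefinite cone. The orbit $\mathcal O$ that contains the values of $W$ is a semialgebraic analytic submanifold. By semialgebraic choice, there is a semialgebraic map $Y:\mathcal O\to\mathcal S$ with $\pi\circ Y=\mathrm{id}$. The semialgebraic map $Y^{1/2}$ is analytic on a dense open subset of $\mathcal O$ (see [4] for both facts).

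Choose $g\in\operatorname{Aut}(A)$ whose action moves $W(0,0)$ into this subset. Replace $\pi$ by $g^{-1}\circ\pi$ and $Y$ by $Y\circ g$. Now $Y(W(\cdot))^{1/2}$ is analytic on a disc around the origin. Let $\mathcal U$ be the finite-dimensional space of functions on this disc spanned by $1$ and the entries of that matrix.

The matrices of $\mathcal S':=\mathcal S\cap\pi^{-1}(\mathcal E)$ all have range inside the range of a member of maximum rank. After restriction to this range, Slater's condition holds. Semidefinite duality then gives $Z_\varepsilon\succeq0$ and $\beta_\varepsilon\ge0$ with $\ell_\varepsilon\circ\pi=\beta_\varepsilon+\operatorname{Tr}(Z_\varepsilon\,\cdot)$ on $\mathcal S'$. Hence, on the disc,
$$\ell_\varepsilon\circ W=\beta_\varepsilon+\big\|Z_\varepsilon^{1/2}Y(W)^{1/2}\big\|_F^2$$
is a sum of squares of elements of $\mathcal U$.

Give $\sigma^a\tau^b$ the weight $a+2b$, and order the monomials by increasing weight, breaking ties arbitrarily. By Gaussian elimination, $\mathcal U$ has a basis $u_1,\dots,u_N$ whose Taylor series have distinct first monomials. Let $\bar u_i$ be the part of $u_i$ of lowest weight $w_i$. The polynomials $\bar u_i$ are linearly independent, and
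$$u_i^\varepsilon(\sigma,\tau):=\varepsilon^{-w_i}u_i(\varepsilon\sigma,\varepsilon^2\tau)\longrightarrow\bar u_i(\sigma,\tau)$$
at every point. The sum of squares above gives matrices $Q_\varepsilon\succeq0$ such that
$$\varepsilon^{-8}\ell_\varepsilon\big(W(\varepsilon\sigma,\varepsilon^2\tau)\big)=u^\varepsilon(\sigma,\tau)^TQ_\varepsilon\,u^\varepsilon(\sigma,\tau)$$
whenever $(\varepsilon\sigma,\varepsilon^2\tau)$ lies in the disc.

Suppose that $\|Q_\varepsilon\|\to\infty$ along a sequence $\varepsilon\downarrow0$. Dividing by the norm and using (2.4), we obtain a nonzero $Q\succeq0$ with $\bar u^TQ\bar u\equiv0$. This contradicts the linear independence of the $\bar u_i$. So $Q_\varepsilon$ has a cluster point $Q\succeq0$, and $\chi=\bar u^TQ\bar u$. This is impossible, since $\chi$ is not a sum of squares. □

## 3 B-subdifferential and Clarke Generalized Jacobian of $\Pi_K$

We start with the B-subdifferential, for which some notation is needed. Let $A$ be simple, with rank $r$, identity $e$ and Peirce dimension $d$. For an operator $V$ on $A$, define $R_A(V)\in A$ by
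$$\langle R_A(V),h\rangle=\frac2d\operatorname{Tr}\big(V\mathcal L(h)\big)+\Big(1-\frac2d\Big)\langle Ve,h\rangle\qquad(h\in A).\tag{3.1}$$
The map $R_A$ is linear and involves no choice of frame.

For $0\le t\le r$, let $D_t$ be the set of vectors $\mu$ with $\mu_1\ge\dots\ge\mu_r$ and
$$\sum_{i\le j}\mu_i-\sum_{i>l}\mu_i\le jl\quad(0\le j\le t\le l\le r),\qquad\text{with equality for }j=l=t.\tag{3.2}$$
Let $\Omega(A)$ consist of the elements of $A$ whose ordered eigenvalue vector lies in $D_0\cup\dots\cup D_r$.

For $\mu$ in this union, let $\theta^\mu$ be the matrix of maximum entropy among the symmetric matrices in $[0,1]^{r\times r}$ with row sums $\mu$. For $y=\sum_i\mu_ic_i\in\Omega(A)$, with $\mu$ nonincreasing, put
$$\Phi_A(y):=M_c(\theta^\mu).$$

**Theorem 3.1** *For every simple $A$, the map $\Phi_A$ is well defined and is a homeomorphism of $\Omega(A)$ onto $\mathcal B(A)$, with inverse $R_A$. Consequently, if $x\in\mathcal J$ has kernel algebras $A_1,\dots,A_k$, then*
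$$(y_1,\dots,y_k)\longmapsto V_x+\Phi_{A_1}(y_1)\oplus\dots\oplus\Phi_{A_k}(y_k)$$
*is a homeomorphism of $\prod_i\Omega(A_i)$ onto $\partial_B\Pi_K(x)$. Its inverse is given by $y_i=R_{A_i}(V|_{A_i})$.*

**Proof.** We first identify $\theta^\mu$. For nonincreasing $\mu$, put $p_i=\mu_i-t$ for $i\le t$, and $q_j=\mu_{t+j}$. It suffices to test (2.3) on the largest $p_i$ and the smallest $q_j$, and it then becomes (3.2). So $\mu\in D_t$ exactly when $\mu$ is nonincreasing and is the row sum vector of some $\theta[\Gamma]$ with $\Gamma\in[0,1]^{t\times(r-t)}$. In particular, $\theta^\mu$ exists, and it is unique by strict concavity.

Any symmetric $\theta\in[0,1]^{r\times r}$ with row sums $\mu\in D_t$ satisfies
$$\sum_{i,j\le t}\theta_{ij}-\sum_{i,j>t}\theta_{ij}=\sum_{i\le t}\mu_i-\sum_{i>t}\mu_i=t^2.$$
It therefore has the form $\theta[\Gamma]$. By Lemma 2.2,
$$\theta^\mu\text{ is the only matrix }\theta[\Gamma],\ \Gamma\in\Theta_t,\text{ with row sums }\mu.\tag{3.3}$$

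Next we show that $\Phi_A(y)$ does not depend on the frame. If $\mu_i=\mu_j$, uniqueness shows that interchanging the indices $i$ and $j$ fixes $\theta^\mu$. Then $\theta^\mu_{ii}=\theta^\mu_{jj}$, so $i$ and $j$ lie in the same diagonal block, and $\theta^\mu_{ij}=\theta^\mu_{ii}$. Rows $i$ and $j$ of $\theta^\mu$ thus coincide. Hence each entry of $\theta^\mu$ depends only on the corresponding pair of eigenvalues, and the observation in Subsection 2.2 applies. By (2.2) and (3.3), $\Phi_A(y)\in\mathcal B(A)$.

To prove surjectivity, take $V=M_c(\theta[\Gamma])$ with $\Gamma\in\Theta_t$. The first $t$ row sums of $\theta[\Gamma]$ are at least $t$, and the others are at most $t$. The set $\Theta_t$ is invariant under permutations of rows and of columns. We may therefore reorder the frame within these two groups so that the row sum vector $\mu$ is nonincreasing. Then $\mu\in D_t$, and (3.3) gives $V=\Phi_A(\sum_i\mu_ic_i)$.

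Finally we compute $R_A$. For $z\in J_{ij}$ we have $\langle\mathcal L(h)z,z\rangle=\langle h,z^2\rangle$, which vanishes when $h$ lies in an off-diagonal Peirce space. So $\operatorname{Tr}(\mathcal P_{ij}\mathcal L(h))=0$ for such $h$. Also,
$$\operatorname{Tr}\big(M_c(\theta)\mathcal L(c_i)\big)=\theta_{ii}+\frac d2\sum_{j\ne i}\theta_{ij},\qquad M_c(\theta)e=\sum_i\theta_{ii}c_i.$$
Substitution in (3.1) yields
$$R_A(M_c(\theta))=\sum_i\Big(\sum_j\theta_{ij}\Big)c_i.$$
Thus $R_A\circ\Phi_A=\mathrm{id}$. It follows that $R_A$ is a continuous bijection of the compact set $\mathcal B(A)$ onto $\Omega(A)$, hence a homeomorphism. The statement at $x$ follows from Lemma 2.1, since $V_x$ vanishes on each $A_i$. □

**Remark** An operator $V$ belongs to $\mathcal B(A)$ exactly when $y=R_A(V)$ lies in $\Omega(A)$ and $V=\Phi_A(y)$. A single spectral decomposition thus replaces the search over frames in [16]. In the open cube, the optimality condition for the entropy is the condition of [16] that $(1/\Gamma_{ij}-1)$ have rank one. The entropy description also covers the boundary, where this matrix may have infinite entries. The map $R_A$ was suggested by the use of moment maps for compactifications of symmetric spaces; see Biliotti and Ghigi [3].

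We turn to the convex hull, beginning with rank two. For $A=\mathbb R\times\mathbb R^{n-1}$, self-adjoint operators are symmetric $n\times n$ matrices. Put
$$\Delta:=\operatorname{Diag}(-1,1,\dots,1),\qquad T_\gamma:=(I+\gamma\Delta)^{1/2}\quad(|\gamma|\le1),$$
and let $\|\cdot\|_*$ be the nuclear norm. The existence of some semidefinite representation in this case can be deduced from [14], the rank-one decomposition of Sturm and Zhang [23], and the treatment of convex hulls of unions by Helton and Nie [13]. The next result gives an explicit one, and a description without auxiliary matrices.

**Proposition 3.2** *Let $A=\mathbb R\times\mathbb R^{n-1}$, $n\ge3$. For $V\in\mathbb S^n$, put $\alpha=V_{11}$ and $\beta=\operatorname{Tr}(\Delta V)/(n-2)$. The following are equivalent:*

(a) *$V\in\mathcal C(A)$;*

(b) *there are $X,Y\succeq0$ such that*
$$V=\beta I+X-Y,\qquad\operatorname{Tr}(\Delta(X+Y))=0,\qquad\operatorname{Tr}(X+Y)\le2\min\{\alpha,1-\alpha\};$$

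(c) *$\|T_\gamma(V-\beta I)T_\gamma\|_*\le2\min\{\alpha,1-\alpha\}$ for all $\gamma\in[-1,1]$.*

*The set $\mathcal C(A)$ is a spectrahedral shadow, but not a spectrahedron.*

**Proof.** The frames are $\frac12(1,\pm w)$ with $\|w\|=1$. Put $P_w=\frac12\binom1w\binom1w^T$. Since $\Theta_1=[0,1]$, formula (2.2) gives
$$\mathcal C(A)=\operatorname{conv}\{0,\ I,\ P_w,\ I-P_w:\|w\|=1\}.$$

The $P_w$ generate the convex cone $\mathcal M=\{X\succeq0:\operatorname{Tr}(\Delta X)=0\}$. Indeed, for $X\in\mathcal M$, the traceless matrix $X^{1/2}\Delta X^{1/2}$ has zero diagonal in some orthonormal basis $(v_i)$. The vectors $z_i=X^{1/2}v_i$ satisfy $X=\sum_iz_iz_i^T$ and $z_i^T\Delta z_i=0$, so each $z_iz_i^T$ is a nonnegative multiple of some $P_w$.

As $\operatorname{Tr}P_w=1$, the members of $\mathcal C(A)$ are exactly the matrices
$$V=\beta'I+X-Y,\qquad X,Y\in\mathcal M,\qquad\operatorname{Tr}Y\le\beta'\le1-\operatorname{Tr}X.$$
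Pairing with $\Delta$ forces $\beta'=\beta$. The matrix $Z=V-\beta I$ has $\operatorname{Tr}(\Delta Z)=0$, and therefore $\operatorname{Tr}Z=2Z_{11}=2(\alpha-\beta)$. For positive semidefinite $X,Y$ with $X-Y=Z$, the condition $X,Y\in\mathcal M$ thus reads $\operatorname{Tr}(\Delta(X+Y))=0$. The two trace inequalities read $\operatorname{Tr}(X+Y)\le2\alpha$ and $\operatorname{Tr}(X+Y)\le2-2\alpha$. This proves (a)$\Leftrightarrow$(b), and (b) is a semidefinite representation.

Now minimize $\operatorname{Tr}(X+Y)$ over $\{X,Y\succeq0:X-Y=Z\}$, subject to $\operatorname{Tr}(\Delta(X+Y))=0$. The constraint function takes both signs on this convex set. So the problem is feasible and has no duality gap, and the minimum is attained by coercivity. The dual function is
$$\gamma\longmapsto\inf\big\{\operatorname{Tr}\big((I+\gamma\Delta)(X+Y)\big):X,Y\succeq0,\ X-Y=Z\big\}.$$
It equals $-\infty$ for $|\gamma|>1$. For $|\gamma|<1$, congruence by $T_\gamma$ shows that it equals $\|T_\gamma ZT_\gamma\|_*$. By concavity, its supremum is the supremum over $(-1,1)$. The minimum is therefore $\max_{|\gamma|\le1}\|T_\gamma ZT_\gamma\|_*$, which proves (b)$\Leftrightarrow$(c).

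For the last claim, consider the plane
$$V=\tfrac12I+a(e_1e_2^T+e_2e_1^T)+b(e_2e_2^T-e_3e_3^T),$$
where the $e_i$ are the standard basis vectors. Here $\alpha=\beta=\frac12$. With $\delta=1+\gamma$, the norm in (c) is
$$\sqrt{\delta^2b^2+4\delta(2-\delta)a^2}+\delta|b|.$$
So (c) says that $4\delta(2-\delta)a^2+2\delta|b|\le1$ for all $\delta\in[0,2]$. Optimizing over $\delta$ gives
$$|b|\le\begin{cases}1/4,&|a|\le1/4,\\2|a|-4a^2,&|a|\ge1/4.\end{cases}$$
The point $(\frac14,\frac14)$ is extreme in this section. Its only supporting line is $b=\frac14$, which meets the section in a segment, so the point is not exposed. Affine sections of spectrahedra are spectrahedra, and all faces of a spectrahedron are exposed [20]. Hence $\mathcal C(A)$ is not a spectrahedron. □

In higher rank we use a particular face. For a primitive idempotent $c$, write $c\otimes c$ for the operator $h\mapsto\langle c,h\rangle c$. An operator $V=M_c(\theta[\Gamma])$ in (2.2) satisfies
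$$\operatorname{Tr}V-\langle e,Ve\rangle=d\sum_{i<j}\theta[\Gamma]_{ij}\ge0.$$
Equality holds exactly when $t=0$, or when $t=1$ and $\Gamma=0$; that is, when $V=0$ or $V=c_1\otimes c_1$. Consequently,
$$\{V\in\mathcal C(A):\operatorname{Tr}V=\langle e,Ve\rangle=1\}=\operatorname{conv}\{c\otimes c:c\text{ a primitive idempotent}\}.\tag{3.4}$$
For $A=\mathbb S^r$, this set is a base of the cone dual to the nonnegative quartic forms in $r$ variables. The real case of the next result therefore also follows from (3.4) and [22, Corollary 4.25].

**Proposition 3.3** *If $A$ is simple, has rank at least $3$, and is not isomorphic to $\mathbb S^3$, then $\mathcal C(A)$ is not a spectrahedral shadow.*

**Proof.** By the classification, the upper left corner of $A$ contains either $\mathbb S^4$ or the complex Hermitian $3\times3$ matrices. A primitive idempotent of $A$ in this subalgebra has trace one, so it has the form $zz^*$ with $\|z\|=1$. We choose a subspace $U$ of the subalgebra and linear forms $h_1,\dots,h_4$ on $U$ such that
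$$|h_4(c)|^3\le|h_1(c)h_2(c)h_3(c)|\quad\text{for all primitive idempotents }c\in U.\tag{3.5}$$

In the real case, take
$$U=\{X\in\mathbb S^4:X_{14}=X_{23}\},\qquad(h_1,\dots,h_4)=(X_{33},X_{24},X_{12},X_{23}).$$
At $zz^T\in U$ we have $h_1h_2h_3=z_2^2z_3^2\,z_1z_4=h_4^3$. Put $z(\sigma,\tau)=(1,\sigma,\tau,\sigma\tau)^T$.

In the complex case, take
$$U=\{X:\operatorname{Im}X_{21}=0,\ \operatorname{Im}X_{31}=\operatorname{Re}X_{32}\},\qquad(h_1,\dots,h_4)=(X_{33},\operatorname{Im}X_{32},X_{21},\operatorname{Re}X_{32}).$$
If $zz^*\in U$, we may multiply $z$ by a phase so that $z_1$ and $z_2$ are real. Then $z_1\operatorname{Im}z_3=z_2\operatorname{Re}z_3=h_4$. Thus $h_1h_2h_3=|z_3|^2z_2^2h_4$, and $|z_3|^2z_2^2\ge h_4^2$ gives (3.5). Put $z(\sigma,\tau)=(1,\sigma,\tau+\mathrm i\sigma\tau)^T$.

In both cases, let $\mathcal E$ be the affine space of self-adjoint $V$ with range in $U$ and $\operatorname{Tr}V=\langle e,Ve\rangle=1$. The range of a sum of positive semidefinite operators contains the range of each term. Hence (3.4) gives
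$$\mathcal C(A)\cap\mathcal E=\operatorname{conv}\{c\otimes c:c\in U\text{ a primitive idempotent}\}.$$
Write $h_i=\langle a_i,\cdot\rangle$ with $a_i\in U$, and set
$$\ell_\varepsilon(V)=\langle a_1,Va_1\rangle+\langle a_2,Va_2\rangle+\varepsilon^6\langle a_3,Va_3\rangle-\varepsilon^2\langle a_4,Va_4\rangle.$$
At a primitive idempotent in $U$, the arithmetic–geometric mean inequality and (3.5) give
$$h_1^2+h_2^2+\varepsilon^6h_3^2\ge3\varepsilon^2h_4^2.$$
So $\ell_\varepsilon\ge0$ on $\mathcal C(A)\cap\mathcal E$.

For $z=z(\sigma,\tau)$, the idempotent $c=zz^*/\|z\|^2$ lies in $U$. Put $W(\sigma,\tau)=c\otimes c$. This map is analytic and takes values in one orbit. We have
$$(h_1,\dots,h_4)(c)=\|z\|^{-2}\big(|z_3|^2,\ \sigma^2\tau,\ \sigma,\ \sigma\tau\big),$$
where $|z_3|^2$ equals $\tau^2$ or $\tau^2(1+\sigma^2)$. This gives (2.4), and Lemma 2.3 applies. □

For $A=\mathbb S^3$, the set (3.4) is a spectrahedron, because nonnegative ternary quartics are sums of squares by Hilbert's theorem. This case needs a different face and a different orbit.

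**Proposition 3.4** *The set $\mathcal C(\mathbb S^3)$ is not a spectrahedral shadow.*

**Proof.** For an orthonormal basis $(u,v,w)$ of $\mathbb R^3$, let $P_u$ and $P_{uv}$ be the orthogonal projectors of $\mathbb S^3$ onto the lines through the unit vectors $uu^T$ and $(uv^T+vu^T)/\sqrt2$. For $r=3$, both $\Theta_1$ and $\Theta_2$ are full squares. By (2.2), $\mathcal C(\mathbb S^3)$ is the convex hull of the operators $V$ and $I-V$, where
$$V\in\{0,\ P_u,\ P_u+P_{uv},\ P_u+P_{uv}+P_{uw}\}$$
and $(u,v,w)$ varies. We call these operators the *generators*.

*Step 1: a family of linear functionals.* Let $p$ be a quartic form and $N$ a quadratic form on $\mathbb R^3$; we identify quadratic forms with their matrices. We claim that there is a linear functional $\ell$ such that, for every orthonormal basis,
$$\ell(P_u)=p(u),\qquad\ell(P_{uv})=p(w)-p(u)-p(v)+N(w).\tag{3.6}$$

Let $\hat p$ be the symmetric $4$-linear form of $p$. The quadratic form $B(\xi)=\sum_i\hat p(\xi,\xi,e_i,e_i)$ does not depend on the orthonormal basis $(e_i)$. Computing $B(u)+B(v)-B(w)$ in the basis $(u,v,w)$ gives
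$$2\hat p(u,u,v,v)=p(w)-p(u)-p(v)+\operatorname{tr}B-2B(w).$$
Put $N'=N+2B-(\operatorname{tr}B)I_3$, and define a quadratic form on $\mathbb S^3$ by
$$F(X)=\sum_{i,j,k,l}\hat p_{ijkl}X_{ij}X_{kl}-2\operatorname{tr}(N'\operatorname{adj}X).$$
The adjugate of $uu^T$ is $0$, and that of $(uv^T+vu^T)/\sqrt2$ is $-\frac12ww^T$. The values of $F$ at these two matrices are therefore $p(u)$ and $2\hat p(u,u,v,v)+N'(w)$. Viewing $F$ as a self-adjoint operator, we obtain (3.6) with $\ell(V)=\operatorname{Tr}(FV)$.

Write $q=p+N$ on the unit sphere, and $\nu=\operatorname{tr}N$. The identity operator is the sum of the six projectors of a basis, so (3.6) gives $\ell(I)=\nu$ and the following values.

| $V$ | $0$ | $P_u$ | $P_u+P_{uv}$ | $P_u+P_{uv}+P_{uw}$ |
|---|---|---|---|---|
| $\ell(V)$ | $0$ | $p(u)$ | $q(w)-p(v)$ | $\nu-q(u)$ |
| $\ell(I-V)$ | $\nu$ | $\nu-p(u)$ | $\nu-q(w)+p(v)$ | $q(u)$ |

*Step 2: a face.* Let $\ell_0$ correspond to $p=0$ and $N(\xi)=\xi_3^2$. The two rows of values become
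$$0,\ 0,\ w_3^2,\ 1-u_3^2\qquad\text{and}\qquad1,\ 1,\ 1-w_3^2,\ u_3^2.$$
All of them are nonnegative. With $\mathcal E=\ker\ell_0$, the set $\mathcal C(\mathbb S^3)\cap\mathcal E$ is therefore the convex hull of the generators on which $\ell_0$ vanishes. By the table, a functional $\ell$ from Step 1 is nonnegative on this set provided that

(i) $p\ge0$ and $q\ge0$ on the unit sphere;

(ii) $\nu\ge q(0,0,1)$;

(iii) $q(w)\ge p(v)$ for all orthonormal $v,w$ with $w_3=0$.

*Step 3: inequalities on the face.* For $0<\varepsilon\le\frac12$, put $n_\varepsilon(\xi)=\varepsilon^6(\xi_1^2+\xi_2^2)-\varepsilon^2\xi_2^2$. Let $\ell_\varepsilon$ correspond to
$$p(\xi)=\tfrac12\|\xi\|^4-\xi_1^2\xi_2^2-\|\xi\|^2n_\varepsilon(\xi),\qquad N(\xi)=\xi_1^2+n_\varepsilon(\xi).$$
On the unit sphere, $p\ge\frac14-\varepsilon^6>0$ and $q=\frac12+\xi_1^2(1-\xi_2^2)>0$. Also, $\nu-q(0,0,1)=\frac12+2\varepsilon^6-\varepsilon^2>0$. This gives (i) and (ii).

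The pairs in (iii) are
$$w=(\sin\tau,\cos\tau,0),\qquad v=(\sin\sigma\cos\tau,\,-\sin\sigma\sin\tau,\,\cos\sigma).\tag{3.7}$$
With $S=\sin^2\sigma$ and $T=\sin^2\tau$, we find
$$q(w)-p(v)=T^2+S^2T(1-T)+\varepsilon^6S-\varepsilon^2ST.\tag{3.8}$$
If $T\ge\frac12$, then $T^2\ge\varepsilon^2ST$. If $T\le\frac12$, the arithmetic–geometric mean inequality bounds the sum of the first three terms below by
$$3(1-T)^{1/3}\varepsilon^2ST\ge\varepsilon^2ST.$$
So (iii) holds, and $\ell_\varepsilon\ge0$ on $\mathcal C(\mathbb S^3)\cap\mathcal E$.

*Step 4: the limit.* With $v,w$ as in (3.7) and $u=v\times w$, put $W(\sigma,\tau)=P_u+P_{uv}$. This map is analytic, and its values lie in $\mathcal C(\mathbb S^3)\cap\mathcal E$ and in one orbit. The function $\ell_\varepsilon\circ W$ is (3.8). At the point $(\varepsilon\sigma,\varepsilon^2\tau)$ we have $S/\varepsilon^2\to\sigma^2$ and $T/\varepsilon^4\to\tau^2$. Hence (2.4) holds, and Lemma 2.3 completes the proof. □

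These three propositions give the classification.

**Theorem 3.5** *Let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$, and let $x\in\mathcal J$.*

(i) *$\partial\Pi_K(x)$ is a spectrahedron if and only if $\kappa(x)\le1$. It is then a cube.*

(ii) *$\partial\Pi_K(x)$ is a spectrahedral shadow if and only if $\kappa(x)\le2$. It then consists of the operators $V_x+V_1\oplus\dots\oplus V_k$, where $V_i\in[0,1]$ if the kernel algebra $A_i$ has rank one, and $V_i$ satisfies Proposition 3.2(b), or equivalently (c), if $A_i$ has rank two.*

**Proof.** By Lemma 2.1, $\partial\Pi_K(x)$ is affinely isomorphic to $\prod_i\mathcal C(A_i)$, and each factor is an affine section of this product. Spectrahedra and spectrahedral shadows are each closed under products and affine sections. So the product belongs to either class exactly when all its factors do.

In rank one, $\mathcal C(\mathbb R)=[0,1]$. Proposition 3.2 covers rank two. Propositions 3.3 and 3.4 cover all simple algebras of rank at least three. □

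**Corollary 3.6** *The set $\partial\Pi_K(0)$ is a spectrahedral shadow if and only if $K$ is a product of half-lines and second-order cones. In that case $\partial\Pi_K(x)$ is a spectrahedral shadow for every $x$.*

**Proof.** The number $\kappa(0)$ is the largest rank of a simple component of $\mathcal J$, and $\kappa(x)\le\kappa(0)$. □

## 4 Generalized Jacobians of $x_-$, $|x|$ and Related Operators

The results of Section 3 carry over to continuous, piecewise continuously differentiable functions with finitely many breakpoints. By this we mean functions
$$g(\xi)=g_0(\xi)+\sum_{j=1}^m\delta_j(\xi-\omega_j)_+,\tag{4.1}$$
where $g_0\in C^1(\mathbb R)$, the $\omega_j$ are distinct, and all $\delta_j\ne0$. Examples are $\min\{\xi,0\}$, $|\xi|$, soft thresholding, and the projection onto an interval. Let $G$ and $G_0$ be the Löwner operators of $g$ and $g_0$, and put $\kappa_g(x)=\max_j\kappa(x-\omega_je)$.

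**Theorem 4.1** *For $g$ as in (4.1) and $x\in\mathcal J$,*
$$\partial_BG(x)=\nabla G_0(x)+\sum_{j=1}^m\delta_j\,\partial_B\Pi_K(x-\omega_je).$$
*This set is homeomorphic to the product of the sets $\Omega(A)$, taken over the kernel algebras $A$ of all the $x-\omega_je$. Moreover, $\partial G(x)$ is a spectrahedron if and only if $\kappa_g(x)\le1$, and a spectrahedral shadow if and only if $\kappa_g(x)\le2$.*

**Proof.** We have $G(z)=G_0(z)+\sum_j\delta_j\Pi_K(z-\omega_je)$, and $G_0$ is continuously differentiable. The map $G$ is differentiable at $z$ exactly when every $z-\omega_je$ is invertible. Passing to convergent subsequences gives the inclusion $\subseteq$.

For the reverse inclusion, let $b_j$ be the spectral idempotent of $x$ at $\omega_j$, with $b_j=0$ if $\omega_j$ is not an eigenvalue. Let $K_j$ be the cone of squares of $J(b_j,1)$. Choose $y_j$ invertible in $J(b_j,1)$, with $y_j=0$ if $b_j=0$, and put $y=\sum_jy_j$. Then $x$ and $y$ have a common frame, and for small $\varepsilon>0$ no $\omega_j$ is an eigenvalue of $x+\varepsilon y$. By (2.1),
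$$\nabla\Pi_K(x+\varepsilon y-\omega_je)\longrightarrow V_{x-\omega_je}+\nabla\Pi_{K_j}(y_j)$$
for all $j$ simultaneously. The $y_j$ are chosen independently, so taking closures gives $\supseteq$.

The subalgebras $J(b_j,1)$ are mutually orthogonal, and $\delta_j\ne0$. By Lemma 2.1, $\partial_BG(x)$ and $\partial G(x)$ are therefore affinely isomorphic to $\prod_A\mathcal B(A)$ and $\prod_A\mathcal C(A)$. The remaining claims follow from Theorem 3.1 and the proof of Theorem 3.5. □

## 5 Generalized Jacobians of the KKT Mapping

Consider the nonlinear symmetric cone program
$$\min f(x)\quad\text{subject to}\quad\mathcal Ax=a,\quad x\in K,$$
where $f$ is twice continuously differentiable and $\mathcal A$ is linear. The semismooth Newton method of [16] solves $H(z)=0$, where
$$H(x,\varrho,y)=\big(\nabla f(x)-\mathcal A^*\varrho-y,\ \ \mathcal Ax-a,\ \ x-\Pi_K(x-y)\big).$$
Let $r_i$ be the ranks of the simple components of $\mathcal J$, and let $x^i,y^i$ be the components of $x,y$. At a zero $z=(x,\varrho,y)$ of $H$, the number
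$$\operatorname{def}(z):=\max_i\big(r_i-\operatorname{rank}x^i-\operatorname{rank}y^i\big)$$
measures the failure of strict complementarity.

**Theorem 5.1** *Let $H(z)=0$. Then $\partial H(z)$ is a spectrahedron if and only if $\operatorname{def}(z)\le1$, and a spectrahedral shadow if and only if $\operatorname{def}(z)\le2$.*

**Proof.** Apart from the term $\Pi_K(x-y)$, the map $H$ is continuously differentiable, and $(x,\varrho,y)\mapsto x-y$ is surjective. Hence $\partial_BH(z)$ is the image of $\partial_B\Pi_K(x-y)$ under the injective affine map
$$V\longmapsto\begin{pmatrix}\nabla^2f(x)&-\mathcal A^*&-I\\\mathcal A&0&0\\I-V&0&V\end{pmatrix}.$$
The same holds for the convex hulls. Since $x=\Pi_K(x-y)$, the elements $x$ and $-y$ are the positive and negative parts of $x-y$. Thus $\kappa(x-y)=\operatorname{def}(z)$, and Theorem 3.5 applies. □

The face (3.4) also shows that members of the Clarke generalized Jacobian are hard to recognize. Recall that a matrix is *completely positive* if it is a sum of matrices $aa^T$ with $a\ge0$. Dickinson and Gijben [7] proved that deciding this property for rational symmetric matrices is NP-hard.

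**Theorem 5.2** *Given $r$ and a self-adjoint operator $V$ on $\mathbb S^r$ with rational coefficients, it is NP-hard to decide whether $V\in\partial\Pi_{\mathbb S^r_+}(0)$.*

**Proof.** Let $B\in\mathbb S^r$ be rational. If $\sum_{i,j}B_{ij}\le0$, then $B$ is completely positive only when $B=0$. So we may assume that $\sum_{i,j}B_{ij}=1$. Define $V_B$ by
$$(V_BX)_{ii}=\sum_jB_{ij}X_{jj},\qquad(V_BX)_{ij}=2B_{ij}X_{ij}\quad(i\ne j).$$
Then $\operatorname{Tr}V_B=\langle e,V_Be\rangle=1$. By (3.4), $V_B\in\mathcal C(\mathbb S^r)$ exactly when $V_B$ is a convex combination of operators $P_u=uu^T\otimes uu^T$ with $\|u\|=1$.

Put $a(u)=(u_1^2,\dots,u_r^2)^T$. If $V_B$ is such a combination, compression to the diagonal matrices shows that $B$ is the same combination of the matrices $a(u)a(u)^T$. So $B$ is completely positive.

Conversely, a completely positive $B$ with entry sum one is a convex combination of matrices $a(u)a(u)^T$. Averaging $P_u$ over all sign changes of the coordinates of $u$ gives $V_{a(u)a(u)^T}$. Hence $V_B\in\mathcal C(\mathbb S^r)$. □

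Theorem 3.5 concerns exact representations only. When $\kappa(x)\ge3$, it remains to determine how large a semidefinite representation must be to approximate $\partial\Pi_K(x)$ to a given accuracy. We do not know the answer even for $\mathbb S^3$.

## References

[1] Barndorff-Nielsen, O.: Information and Exponential Families in Statistical Theory. Wiley, Chichester, 1978

[2] Barvinok, A.: On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries. Adv. Math. 224, 316-339 (2010)

[3] Biliotti, L., Ghigi, A.: Satake–Furstenberg compactifications, the moment map and $\lambda_1$. Amer. J. Math. 135, 237-274 (2013)

[4] Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin, 1998

[5] Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. J. Eur. Math. Soc., published online (2024)

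[6] Choi, M.-D., Lam, T.-Y.: Extremal positive semidefinite forms. Math. Ann. 231, 1-18 (1977)

[7] Dickinson, P.J.C., Gijben, L.: On the computational complexity of membership problems for the completely positive cone and its dual. Comput. Optim. Appl. 57, 403-415 (2014)

[8] Ding, C., Sun, D., Sun, J., Toh, K.-C.: Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian. SIAM J. Optim. 30, 630-659 (2020)

[9] Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York, 1994

[10] Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension $3\times2$. Comm. Math. Phys. 386, 1319-1335 (2021)

[11] Gale, D.: A theorem on flows in networks. Pacific J. Math. 7, 1073-1082 (1957)

[12] Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. 38, 248-264 (2013)

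[13] Helton, J.W., Nie, J.: Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. SIAM J. Optim. 20, 759-791 (2009)

[14] Hayashi, S., Yamashita, N., Fukushima, M.: A combined smoothing and regularization method for monotone second-order cone complementarity problems. SIAM J. Optim. 15, 593-615 (2005)

[15] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263-265 (1952)

[16] Kong, L., Tunçel, L., Xiu, N.: Clarke generalized Jacobian of the projection onto symmetric cones and its applications. Research Report CORR 2008-04, University of Waterloo, 2008 (revised 2009)

[17] Malick, J., Sendov, H.S.: Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices. Set-Valued Anal. 14, 273-293 (2006)

[18] Nishijima, M.: Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725 (2026)

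[19] Pang, J.-S., Sun, D., Sun, J.: Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems. Math. Oper. Res. 28, 39-63 (2003)

[20] Ramana, M., Goldman, A.J.: Some geometric results in semidefinite programming. J. Global Optim. 7, 33-50 (1995)

[21] Reznick, B.: Extremal PSD forms with few terms. Duke Math. J. 45, 363-374 (1978)

[22] Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. 2, 26-44 (2018)

[23] Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. 28, 246-267 (2003)

[24] Sun, D., Sun, J.: Löwner's operator and spectral functions in Euclidean Jordan algebras. Math. Oper. Res. 33, 421-445 (2008)
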